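# The exact order of the hypothesis error in ℓ¹ coefficient based regularization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning theory; Coefficient based regularization; Sample dependent hypothesis spaces; Hypothesis error; Polynomial reproduction

**Abstract.** In $\ell^1$ coefficient based regularization the kernel may be centered only at the sample points. The price of this restriction is the hypothesis error, which Wu and Zhou bounded by means of the fill distance of the sample. In this paper we determine its exact worst-case order for kernels of any Hölder smoothness $s$ on a domain in $\mathbb R^d$. For Lipschitz losses this is done for every individual set of sample points. For random samples we give matching upper and lower bounds, with no logarithmic factors, jointly in the sample size $m$, the regularization parameter and the approximation error. They cover a scale of losses from the absolute loss to the square loss. The order in $m$ depends on the corners of the domain and saturates at $s=2$: it is then $m^{-2/d}$ in the interior, $m^{-2/(d+1)}$ on a smooth domain and $m^{-1/d}$ on a polytope. For $d\ge3$ each of these orders is attained by the Gaussian kernel with a fixed distribution.

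## 1. Introduction

Coefficient based regularization learns a function by penalizing the coefficients of a kernel expansion. Let $X\subset\mathbb R^d$ be compact, let $Y\subset\mathbb R$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times Y$ with marginal $\rho_X$. Let $K$ be a continuous kernel on $X\times X$, which need not be symmetric or positive semi-definite. Writing $f_\alpha=\sum_{i=1}^m\alpha_iK(x_i,\cdot)$, we study the scheme

$$f_{\mathbf z}=f_{\alpha_{\mathbf z}},\qquad \alpha_{\mathbf z}\in\arg\min_{\alpha\in\mathbb R^m}\{\mathcal E_{\mathbf z}(f_\alpha)+\lambda\|\alpha\|_1\},\qquad 0<\lambda\le1. \tag{1.1}$$

Here $\mathcal E_{\mathbf z}(f)=\frac1m\sum_i\ell(y_i,f(x_i))$. The loss $\ell\ge0$ is normalized by $\ell(y,0)\le1$, and $\ell(y,\cdot)$ is Lipschitz on each interval $[-B,B]$ with a constant $L(B)$ independent of $y$. We write $\mathcal E(f)=\int\ell(y,f(x))\,d\rho$, and $\mathcal E^*$ for the infimum of $\mathcal E$ over all measurable functions.

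The hypothesis space of (1.1) moves with the sample, so Wu and Zhou [1] compare it with a larger space in which all centers are allowed. For a signed measure $\mu$ on $X$ with total variation $\|\mu\|$, put

$$f_\mu=\int K(t,\cdot)\,d\mu(t),\qquad J(\mu)=\mathcal E(f_\mu)+\lambda\|\mu\|.$$

By weak* compactness $J$ has a minimizer $\mu_\lambda$. Let $f_\lambda=f_{\mu_\lambda}$. The *approximation error* is $\mathcal D(\lambda)=J(\mu_\lambda)-\mathcal E^*$, and the *hypothesis error* is

$$\mathcal P(\mathbf z,\lambda)=\big(\mathcal E_{\mathbf z}(f_{\mathbf z})+\lambda\|\alpha_{\mathbf z}\|_1\big)-\big(\mathcal E_{\mathbf z}(f_\lambda)+\lambda\|\mu_\lambda\|\big).$$

Note that $\lambda\|\mu_\lambda\|\le\mathcal D(\lambda)\le1$ and $\mathcal P(\mathbf z,\lambda)\le1$. With the sample error $\mathcal S=\mathcal E(f_{\mathbf z})-\mathcal E_{\mathbf z}(f_{\mathbf z})+\mathcal E_{\mathbf z}(f_\lambda)-\mathcal E(f_\lambda)$ one has

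$$\mathcal E(f_{\mathbf z})-\mathcal E^*\le\mathcal S+\mathcal P(\mathbf z,\lambda)+\mathcal D(\lambda). \tag{1.2}$$

Let $\Delta=\max_{t\in X}\min_i|t-x_i|$ be the fill distance, and let $\omega_K$ be the modulus of continuity of $K$ in its first variable. Theorem 9 of [1] states that

$$\mathcal P(\mathbf z,\lambda)\le L\big(\|K\|_\infty/\lambda\big)\,\lambda^{-1}\,\omega_K(\Delta). \tag{1.3}$$

Later work has gone in several directions. Xiao and Zhou [2] derived learning rates for the square loss from an estimate of this type. Shi, Feng and Zhou [3] and Wang, Xiao and Zhou [4] exploited higher smoothness $s$ of the kernel through local polynomial reproduction [5]. The standard reproducing weights have $\ell^1$ norm at most 2, so the penalty may double. That method therefore gives a term of order $\Delta^s$, but adds a multiple of $\lambda\|\mu_\lambda\|$ which does not decay with $m$. Better learning rates, based on sharper capacity estimates, are given in [6]. Song and Zhang [7] showed that $\mathcal P\le0$ for special kernels with interpolation Lebesgue constant one, such as $e^{-|t-x|}$ on the line.

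A parallel literature compares $\ell^1$ minimization on a grid with minimization over measures [8–10]. In particular, Flinth, de Gournay and Weiss [9] bound the gap between the two optimal values by a multiple of $\Delta^2$, for a smooth data term and $C^2$ measurement functions that vanish on the boundary. We are not aware of a result that identifies the true order of $\mathcal P$.

The purpose of this paper is to find that order. Suppose that $K$ has smoothness $s$ in its first variable, that $\rho_X$ is bounded below by a multiple of Lebesgue measure, and that $\mathcal D(\lambda)\le D$ with $\lambda\le D\le1$. Let the loss have order $q\in[1,2]$, where $q=1$ means a Lipschitz loss and $q=2$ includes the square loss. Let $k$ be the largest codimension of a corner of $X$ at which $\mu_\lambda$ may have mass. Our main result, Theorem 10, shows that the worst case over all such problems is

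$$\sup\,\mathrm E\,\mathcal P(\mathbf z,\lambda)\asymp\min\big\{1,\ D\,(n^{-\gamma}+n^{-qs/d})\big\}, \tag{1.4}$$

with constants independent of $m$, $\lambda$ and $D$, where

$$n=m\,(\lambda D^{1/q-1})^{d/s},\qquad \frac1\gamma=\frac{k}{\min\{s,1\}}+\frac{d-k}{\min\{s,2\}}. \tag{1.5}$$

**Example 1.** Let $X$ be a ball, $s\ge2$ and $D=1$. For a uniform sample, (1.3) gives $\lambda^{-1}(\log m/m)^{1/d}$ for a Lipschitz loss and $\lambda^{-2}(\log m/m)^{1/d}$ for the square loss. In both cases the true worst-case order is $\min\{1,(m\lambda^{d/s})^{-2/(d+1)}\}$. On a cube the exponent $2/(d+1)$ becomes $1/d$. If $\mu_\lambda$ stays away from the boundary it becomes $2/d$.

Section 2 constructs reproducing weights whose $\ell^1$ norm is close to one, and Section 3 constructs extremal kernels. Section 4 gives the worst-case order for each individual sample, and shows that the fill distance does not determine it. Section 5 proves (1.4). Section 6 shows that the order in $m$ is also exact for fixed nondegenerate problems.

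Several ingredients come from elsewhere. Our weights combine the polynomial reproduction of [5] with convex weights of the kind used in dual quantization [11]. The removal of logarithms by passing from the fill distance to local distances follows [12]. The exponent $2/(d+1)$ is familiar from random polytopes [13] and set estimation [14].

## 2. Hypothesis error and polynomial reproduction

In [1] only countably supported measures are used. Admitting all measures, as in [7], does not change the problem. Each $\mu$ is a weak* limit of finitely supported measures of no larger norm, and the corresponding functions converge uniformly. So the infimum of $J$ is the same. If the minimizer of [1] exists, a weak* limit of its nearly optimal representations is a measure $\mu_\lambda$ with the same norm.

### 2.1. Kernels and input spaces

For $s>0$ let $j=\lceil s\rceil-1$, and put $s_1=\min\{s,1\}$ and $s_2=\min\{s,2\}$. For $g:\mathbb R^d\to\mathbb R$, let $\|g\|_{C^s}$ be the maximum of the sup norms of the partial derivatives of order at most $j$ and the $(s-j)$-Hölder constants of those of order $j$. We write $\|K\|_s\le\kappa$ if every $K(\cdot,x)$ has an extension to $\mathbb R^d$ with $C^s$ norm at most $\kappa$. No smoothness in $x$ is required.

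**Definition 1.** For $0\le k\le d$ let

$$W_k=\{(u,v)\in\mathbb R^k\times\mathbb R^{d-k}:\ |v|\le1,\ |v|^2\le u_i\le1\text{ for }1\le i\le k\}.$$

A Borel set $T\subseteq X$ satisfies the *$k$-wedge condition* if there are invertible matrices $A_t$, with $A_t$ and $A_t^{-1}$ uniformly bounded, such that $t+A_tW_k\subseteq X$ for all $t\in T$. A point $t_0\in X$ is a *$k$-corner* if there are linearly independent vectors $e_1,\dots,e_k$ with $e_i\cdot(x-t_0)\ge-|x-t_0|^2$ for all $x\in X$.

Since $W_d=[0,1]^d$, the $d$-wedge condition for $T=X$ is the usual interior cone condition. We assume throughout that it holds.

**Example 2.** In each of the following cases $T$ satisfies the $k$-wedge condition and contains a $k$-corner.

- $k=0$: $T$ is a nonempty compact subset of the interior of $X$.
- $k=1$: $T=X$ is the closure of a bounded $C^2$ domain. This follows from the interior and exterior ball conditions.
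- $k=d$: $T=X$ is a convex polytope with nonempty interior.
- Any $1\le k\le d$: $T=X$ is a product of $k$ Euclidean balls of total dimension $d$.

The set $W_k$ is convex, contains $0$, and lies in the ball of radius $\sqrt d$. After shrinking $A_t$ we may assume $\|A_t\|\le d^{-1/2}$ and $\|A_t^{-1}\|\le\Lambda$. Then for $0<H\le1$ the set $t+HA_tW_k$ lies in $X$ and within distance $H$ of $t$.

After shrinking the $e_i$ we may assume $|e_i|\le1/d$ and $e_i\cdot(x-t_0)\ge-|x-t_0|^2/(4d)$. Then $\xi_0=\sum_ie_i$ satisfies $|\xi_0|\le1$ and

$$\xi_0\cdot(x-t_0)\ge\sum_{i=1}^k|e_i\cdot(x-t_0)|-\tfrac12|x-t_0|^2,\qquad x\in X. \tag{2.1}$$

In Sections 2–5, $C$ and $c$ denote positive constants that may change from line to line. They depend only on these geometric data, on $s$ and $\kappa$, and on the parameters $p_0,q,L_0$ introduced below.

### 2.2. Reduction to a problem of approximation

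For $0<h\le1$ and $t\in X$ define

$$R_h(t)=\min_{a\in\mathbb R^m}\max\Big\{\|a\|_1-1,\ \ h^{-s}\sup_{\|g\|_{C^s}\le1}\Big|g(t)-\sum_ia_ig(x_i)\Big|\Big\}.$$

Taking $a=0$ shows that $0\le R_h\le h^{-s}$. So the minimum may be restricted to the compact set $\|a\|_1\le1+h^{-s}$. The unit ball of $C^s$ is bounded and equicontinuous. Hence the minimum is attained, and $R_h$ is continuous in $(t,x_1,\dots,x_m)$.

**Lemma 2.** *Let $\|K\|_s\le\kappa$ and $I=\int R_h\,d|\mu_\lambda|$. There is $\alpha\in\mathbb R^m$, not depending on $y_1,\dots,y_m$, such that*

$$\|\alpha\|_1\le\|\mu_\lambda\|+I,\qquad\|f_\alpha-f_\lambda\|_\infty\le\kappa h^sI.$$

**Proof.** Split $X$ into finitely many Borel sets $X_l$ of diameter at most $\delta$. Pick $t_l\in X_l$, and let $a^{(l)}$ attain $R_h(t_l)$. Put $\alpha^\delta=\sum_l\mu_\lambda(X_l)a^{(l)}$ and $I_\delta=\sum_l|\mu_\lambda|(X_l)R_h(t_l)$. The definition of $R_h$, applied to $g=K(\cdot,x)/\kappa$, gives

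$$\|\alpha^\delta\|_1\le\|\mu_\lambda\|+I_\delta,\qquad\|f_{\alpha^\delta}-f_\lambda\|_\infty\le\kappa h^sI_\delta+\|\mu_\lambda\|\,\omega_K(\delta).$$

As $\delta\to0$ we have $I_\delta\to I$, and any limit point of $\alpha^\delta$ will do. ■

### 2.3. Reproducing weights with norm close to one

We estimate $R_h$ by a geometric quantity. For $\xi,w\in\mathbb R^d$ put $\psi_\xi(w)=\xi\cdot w+|w|^{s_2}$.

**Definition 3.** The *exposure* of $t\in X$ at scale $h$ is

$$b_h(t)=\max_{|\xi|\le1}\ \min\Big(\{1\}\cup\Big\{\psi_\xi\Big(\frac{x_i-t}h\Big):|x_i-t|\le h\Big\}\Big)\in[0,1].$$

We write $b_h^*=\sup_{t\in X}b_h(t)$.

For $s\ge2$ the sublevel sets of $\psi_\xi$ are balls. The exposure then measures how deep $t$ can lie in a ball that contains no nearby sample point. Taking $\xi=0$ for the lower bound and the nearest sample point for the upper bound, we get

$$\min\{1,(\Delta/h)^{s_2}\}\le b_h^*\le\min\{1,2(\Delta/h)^{s_1}\}. \tag{2.2}$$

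Let $T$ satisfy the $k$-wedge condition. Let $\Pi$ be the space of polynomials of degree at most $j$, and let $N=\dim\Pi$. Choose $N$ points in the interior of $W_k$ that are unisolvent for $\Pi$. By continuity, they are the centers of disjoint closed balls $U_1,\dots,U_N\subset W_k$, of some radius $r_0$, with the following property: every choice of one point from each ball is unisolvent, and its Lagrange polynomials have uniformly bounded coefficients.

We call $H\in(0,1]$ *good* for $t\in T$ if each of the sets $t+HA_tU_l$ contains a sample point.

**Proposition 4.** *Let $t\in T$ and $0<h\le1$.*

(a) *If $H\in[h,1]$ is good for $t$, then $R_h(t)\le C(H/h)^s$.*

(b) *If $h$ is good for $t$, then $R_h(t)\le Cb_h(t)$.*

**Proof.** Let $H$ be good and put $w_i=(x_i-t)/H$. Pick indices $i_l$ with $w_{i_l}\in A_tU_l$, so that $|w_{i_l}|\le1$. Since $\|A_t^{-1}\|\le\Lambda$, the Lagrange polynomials $p_l$ for these nodes have coefficients bounded by $C$. Thus every linear functional $\Phi$ on $\Pi$ satisfies

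$$\Phi(p)=\sum_{l=1}^N\Phi(p_l)\,p(w_{i_l}),\qquad\sum_{l=1}^N|\Phi(p_l)|\le C\max_{|\nu|\le j}|\Phi(w^\nu)|. \tag{2.3}$$

Suppose that $a\in\mathbb R^m$ reproduces $\Pi$, that is, $\sum_ia_ip(w_i)=p(0)$ for all $p\in\Pi$. Then Taylor's formula at $t$ gives

$$\Big|g(t)-\sum_ia_ig(x_i)\Big|\le CH^s\sum_i|a_i|\,|w_i|^s\qquad\text{whenever }\|g\|_{C^s}\le1. \tag{2.4}$$

Applying (2.3) to $\Phi(p)=p(0)$ yields reproducing weights on the nodes $w_{i_l}$ with $\|a\|_1\le C$. Together with (2.4) this proves (a).

For (b) take $H=h$ and write $b=b_h(t)$. If $b=1$, use (a). If $b<1$, the index set $\mathcal I=\{i:|w_i|\le1\}$ is nonempty and

$$b=\max_{|\xi|\le1}\min_\theta\sum_{i\in\mathcal I}\theta_i\psi_\xi(w_i),$$

where $\theta$ runs over the probability vectors on $\mathcal I$. The sum is affine in $\xi$ and in $\theta$. By the minimax theorem there is a $\theta$ with

$$\Big|\sum_i\theta_iw_i\Big|+\sum_i\theta_i|w_i|^{s_2}=b. \tag{2.5}$$

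Now let $\Phi(p)=p(0)-\sum_i\theta_ip(w_i)$. Then $\Phi(1)=0$. The first term of (2.5) gives $|\Phi(w^\nu)|\le b$ for $|\nu|=1$. The second term gives the same bound for $|\nu|\ge2$, because $|w_i|\le1$ on $\mathcal I$.

Obtain $a$ from $\theta$ by adding $\Phi(p_l)$ to the coordinate $i_l$, for each $l$. By (2.3), $a$ reproduces $\Pi$ and $\|a\|_1\le1+Cb$. Since $s\ge s_2$,

$$\sum_i|a_i|\,|w_i|^s\le\sum_i\theta_i|w_i|^{s_2}+\sum_l|\Phi(p_l)|\le Cb.$$

Now (2.4) gives (b). ■

## 3. Kernels with large hypothesis error

One family of kernels gives all our worst-case lower bounds. Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ with $\chi(0)=1$ and $\chi(w)=0$ for $|w|\ge1$. For $|\xi|\le1$ put

$$\varphi_\xi=\chi\cdot(1-\psi_\xi/2).$$

Then $\varphi_\xi\ge0$ and $\varphi_\xi(0)=1$. Since $|w|^{s_2}$ is locally of class $C^s$, there is $\kappa_0=\kappa_0(d,s)$ with $8\|\varphi_\xi\|_{C^s}\le\kappa_0$ for all $|\xi|\le1$.

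**Proposition 5.** *Let $\ell(y,a)=|y-a|^q$ with $Y=[-1,1]$ and $1\le q\le2$. Let $0<\lambda\le D\le1$, $h^s=\lambda D^{1/q-1}$ and $h\le H\le(\lambda/D)^{1/s}$. For $t\in X$ and $|\xi|\le1$ define*

$$K(t',x)=8H^s\varphi_\xi\Big(\frac{t'-t}H\Big).$$

*Let $\rho$ have any marginal and the constant output $y_0=DH^s/\lambda$. Then $\|K\|_s\le\kappa_0$, $\mathcal D(\lambda)\le D$, and $\mathcal P(\mathbf z,\lambda)\ge0$ for all $x_1,\dots,x_m\in X$. Moreover:*

(a) *if $0\le\varepsilon\le1$ and $\psi_\xi((x_i-t)/H)\ge\varepsilon$ whenever $|x_i-t|\le H$, then $\mathcal P(\mathbf z,\lambda)\ge D\varepsilon/32$;*

(b) *if $|x_i-t|\ge H$ for all $i$, then $\mathcal P(\mathbf z,\lambda)\ge\frac78D(H/h)^{qs}$.*

**Proof.** The bound on $\|K\|_s$ follows from $H\le1$. We have $y_0\le1$ and $y_0^q=D(H/h)^{qs}$. Hence $\tau_0:=D/(8y_0^q)\le1/8$. Put

$$G(\tau)=\min_{a\ge0}\{|1-a|^q+\tau a\},\qquad G(\infty)=1.$$

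The function $G$ is nondecreasing and $G(\tau)\le\tau$. If $\tau'\le1/4$, a minimizer $a'$ for $G(\tau')$ satisfies $|1-a'|^q\le1/4$, so $a'\ge1/2$. Using $a'$ as a competitor for $G(\tau)$ gives

$$G(\tau')-G(\tau)\ge\tfrac12(\tau'-\tau),\qquad0\le\tau\le\tau'\le\tfrac14. \tag{3.1}$$

Let $\varphi^*\ge1$ be the maximum of $\varphi_\xi((\cdot-t)/H)$ over $X$, and let $\varphi^{\mathbf x}\le\varphi^*$ be its maximum over the sample points. Every $f_\mu$ is constant, so $\mathcal E_{\mathbf z}(f_\mu)=\mathcal E(f_\mu)$. The least penalty needed to represent the constant $ay_0$ is

$$\frac{\lambda|a|y_0}{8H^s\varphi^*}=\frac{y_0^q\tau_0|a|}{\varphi^*}.$$

For expansions centered at the sample points, $\varphi^*$ is replaced by $\varphi^{\mathbf x}$. Since $\mathcal E^*=0$, we obtain

$$\mathcal D(\lambda)=y_0^q\,G(\tau_0/\varphi^*)\le D/8,\qquad\mathcal P(\mathbf z,\lambda)=y_0^q\big\{G(\tau_0/\varphi^{\mathbf x})-G(\tau_0/\varphi^*)\big\}\ge0.$$

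In case (a), $\varphi^{\mathbf x}\le1-\varepsilon/2$. Monotonicity and (3.1), with $\tau=\tau_0$ and $\tau'=\tau_0/(1-\varepsilon/2)$, give $\mathcal P\ge y_0^q\tau_0\varepsilon/4=D\varepsilon/32$. In case (b), $\varphi^{\mathbf x}=0$, so $\mathcal P\ge y_0^q(1-\tau_0)\ge\frac78y_0^q$. ■

At the largest admissible scale $H=(\lambda/D)^{1/s}$, the bound in (b) equals $7/8$.

## 4. Sharp bounds for arbitrary samples

In this section the sample points are arbitrary. Let $L\ge1$ be such that

$$\ell(y,b)-\ell(y,a)\le L\,(1+\ell(y,a))\,|b-a|\qquad\text{for }|a|\le\kappa/\lambda,\ |b-a|\le1. \tag{4.1}$$

Every loss considered in the introduction satisfies (4.1) with $L=\max\{1,L(1+\kappa/\lambda)\}$. Often $L$ is much smaller. For the square loss we may take $L=2$, whatever $\lambda$ is.

**Theorem 6.** (a) *Assume $\|K\|_s\le\kappa$ and (4.1), and put $h=(\lambda/L)^{1/s}$. For every sample,*

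$$\mathcal P(\mathbf z,\lambda)\le C\min\big\{1,\ \lambda\|\mu_\lambda\|\,\big(b_h^*+(\Delta/h)^s\big)\big\}.$$

(b) *Let $\ell(y,a)=|y-a|$ with $Y=[-1,1]$, so that $L=1$. Let $0<\lambda\le D\le1$ and $h=\lambda^{1/s}$. For every choice of $x_1,\dots,x_m\in X$ and every marginal, there are a kernel with $\|K\|_s\le\kappa_0$ and a constant output such that $\lambda\|\mu_\lambda\|\le\mathcal D(\lambda)\le D$ and*

$$\mathcal P(\mathbf z,\lambda)\ge\tfrac1{128}\min\big\{1,\ D\,\big(b_h^*+(\Delta/h)^s\big)\big\}.$$

**Proof.** (a) Take $I$ and $\alpha$ from Lemma 2. We first show that

$$\mathcal P(\mathbf z,\lambda)\le(1+2\kappa)\lambda I. \tag{4.2}$$

The optimal value in (1.1) is at most 1. So $\mathcal P\le0$ if $\mathcal E_{\mathbf z}(f_\lambda)>1$, and $\mathcal P\le1\le\kappa\lambda I$ if $\kappa h^sI>1$. In the remaining case we use $\alpha$ as a competitor in (1.1). Since $\|f_\lambda\|_\infty\le\kappa/\lambda$, (4.1) gives

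$$\mathcal P\le\lambda I+L\big(1+\mathcal E_{\mathbf z}(f_\lambda)\big)\kappa h^sI\le(1+2\kappa)\lambda I.$$

Now apply Proposition 4 with $T=X$ and $k=d$. Each set $t+HA_tU_l\subseteq X$ contains a closed ball of radius $Hr_0/\Lambda$. So $H\le1$ is good as soon as $H\ge H_0:=\Lambda\Delta/r_0$. There are three cases.

- If $H_0\le h$, Proposition 4(b) gives $R_h(t)\le Cb_h(t)$.
- If $h<H_0\le1$, Proposition 4(a) gives $R_h(t)\le C(H_0/h)^s$.
- If $H_0>1$, then $R_h(t)\le h^{-s}\le(H_0/h)^s$.

Hence $I\le C\|\mu_\lambda\|(b_h^*+(\Delta/h)^s)$. Part (a) follows from (4.2) and $\mathcal P\le1$.

(b) Suppose $\Delta\le h$. Then $(\Delta/h)^s\le b_h^*$ by (2.2). Choose $t$ with $b_h(t)\ge b_h^*/2$, and $\xi$ attaining $b_h(t)$. Proposition 5(a) with $H=h$ gives $\mathcal P\ge Db_h^*/64$, which suffices.

Suppose $\Delta>h$. Then $b_h^*\le(\Delta/h)^s$. Choose $t$ at distance $\Delta$ from the sample, and let $H=\min\{\Delta,(\lambda/D)^{1/s}\}$. Proposition 5(b) gives $\mathcal P\ge\frac78\min\{1,D(\Delta/h)^s\}$. ■

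**Remark 1.** Part (a) gives $\mathcal P\le C\lambda\|\mu_\lambda\|\,b_h^*+CL\|\mu_\lambda\|\Delta^s$. The term that does not decay under standard polynomial reproduction is now multiplied by $b_h^*$. By (b), no smaller factor is possible for any sample. For $s\le1$ and a Lipschitz loss, (b) also shows that (1.3) has the right worst-case order.

**Example 3.** Let $X=[0,1]^d$ and $s\ge2$, and divide $X$ into equal cubes of diameter $2\Delta\le h$. The set of their vertices and the set of their centers both have fill distance $\Delta$.

For the vertices, write $t$ as a convex combination of the vertices of its cube and average $\psi_\xi$ with the same weights. This gives $b_h^*\le4(\Delta/h)^2$. For the centers, the choice $t=0$ and $\xi=d^{-1/2}(1,\dots,1)$ gives $b_h^*\ge\Delta/h$. Thus both extremes in (2.2) occur, and $\Delta$ does not determine the order of the hypothesis error.

## 5. Sharp bounds for random samples

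In this section $T$ satisfies the $k$-wedge condition, $\gamma$ is given by (1.5), and for some $p_0>0$

$$\rho_X(A)\ge p_0\operatorname{vol}(A)\qquad\text{for all Borel sets }A\subseteq X. \tag{5.1}$$

Note that $\gamma\le s/d$. We shall assume that $\mu_\lambda$ is concentrated on $T$. This is no restriction when $T=X$.

### 5.1. Moments of the reproduction error

**Lemma 7.** *Let $t\in T$, $0<h\le1$ and $n=mh^d$. For every $p\ge1$,*

$$\big(\mathrm E\,R_h(t)^p\big)^{1/p}\le C\big\{(p/n)^\gamma+(p/n)^{s/d}\big\}.$$

**Proof.** A set of probability $\pi$ contains no sample point with probability at most $e^{-m\pi}$. By (5.1) and $|\det A_t|\ge\Lambda^{-d}$,

$$\operatorname{Prob}\{H\text{ is not good for }t\}\le Ne^{-cmH^d},\qquad0<H\le1. \tag{5.2}$$

Next we estimate the exposure. Let $0<\tau\le1$. Fix $c_0\in(0,1/3]$ with $2c_0+(3c_0)^{s_2}\le1$, and put

$$\delta_1=c_0h\tau^{1/s_1},\qquad\delta_2=c_0h\tau^{1/s_2}.$$

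Since $s_1\le s_2\le2s_1$, we have $\delta_2^2\le\delta_1\le\delta_2$. For each closed orthant $O$ of $\mathbb R^{d-k}$, the set

$$V_O=\{(u,v):\ \delta_1\le u_i\le2\delta_1\text{ for all }i,\ v\in O,\ |v|\le\delta_2\}$$

therefore lies in $W_k$. Its volume is $c\,\delta_1^k\delta_2^{d-k}\ge c\,h^d\tau^{1/\gamma}$.

Suppose that every set $t+A_tV_O$ contains a sample point. Given $|\xi|\le1$, choose $O$ so that $\xi\cdot A_t(0,v)\le0$ for all $v\in O$. The corresponding sample point is $t+hw$ with $w=A_t(u,v)/h$ and $(u,v)\in V_O$. It satisfies

$$\xi\cdot w\le2\delta_1/h\le2c_0\tau,\qquad|w|\le3\delta_2/h=3c_0\tau^{1/s_2}\le1.$$

Hence $\psi_\xi(w)\le\tau$. As $\xi$ was arbitrary, $b_h(t)\le\tau$. This proves

$$\operatorname{Prob}\{b_h(t)>\tau\}\le2^d\exp(-cn\tau^{1/\gamma}). \tag{5.3}$$

Let $C_1\ge1$ be a constant for which Proposition 4 holds, and put $\Theta(\tau)=\min\{\tau^{1/\gamma},\tau^{d/s}\}$. We claim that

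$$\operatorname{Prob}\{R_h(t)>C_1\tau\}\le Ce^{-cn\Theta(\tau)}\qquad\text{for all }\tau>0.$$

For $\tau\le1$ this follows from Proposition 4(b), (5.3), and (5.2) with $H=h$. For $\tau>1$ put $H=h\tau^{1/s}$. If $H\le1$, use Proposition 4(a) and (5.2). If $H>1$, then $R_h(t)\le h^{-s}<\tau$ and the event is empty.

So $Z=n\Theta(R_h(t)/C_1)$ satisfies $\operatorname{Prob}\{Z>v\}\le Ce^{-cv}$. It follows that $(\mathrm EZ^{ap})^{1/p}\le Cp^a$ for $a\in\{\gamma,s/d\}$. The lemma follows from $R_h(t)=C_1\max\{(Z/n)^\gamma,(Z/n)^{s/d}\}$. ■

By Minkowski's integral inequality, the quantity $I$ of Lemma 2 satisfies

$$(\mathrm EI^p)^{1/p}\le C\|\mu_\lambda\|\big\{(p/n)^\gamma+(p/n)^{s/d}\big\}. \tag{5.4}$$

Markov's inequality with $p=\log(e/\delta)$, combined with (4.2), gives a confidence bound.

**Corollary 8.** *Assume $\|K\|_s\le\kappa$, (4.1) and (5.1), and let $\mu_\lambda$ be concentrated on $T$. Put $n=m(\lambda/L)^{d/s}$. For $0<\delta<1$, with probability at least $1-\delta$,*

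$$\mathcal P(\mathbf z,\lambda)\le C\,\mathcal D(\lambda)\Big\{\Big(\frac{\log(e/\delta)}n\Big)^\gamma+\Big(\frac{\log(e/\delta)}n\Big)^{s/d}\Big\}.$$

### 5.2. The exact order of the expected hypothesis error

A smooth risk is flat near its minimum. When $\mathcal D(\lambda)$ is small, this allows a larger scale $h$.

**Definition 9.** A loss has *order* $1$ if $\ell(y,\cdot)$ is $L_0$-Lipschitz on $\mathbb R$ for all $y$. It has *order* $q\in(1,2]$ if $\ell(y,\cdot)$ is differentiable and its derivative is $(q-1)$-Hölder on $\mathbb R$ with constant $L_0$, for all $y$.

The hinge and pinball losses have order 1. The square, logistic and Huber losses have order 2. The loss $|y-a|^q$ has order $q$.

**Theorem 10.** *Let $T$ satisfy the $k$-wedge condition. Let $s>0$, $1\le q\le2$, $m\ge1$ and $0<\lambda\le D\le1$, and define $n$ and $\gamma$ by (1.5).*

(a) *Assume that $\ell$ has order $q$, $\|K\|_s\le\kappa$, (5.1) holds, $\mathcal D(\lambda)\le D$, and $\mu_\lambda$ is concentrated on $T$. Then*

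$$\mathrm E\,\mathcal P(\mathbf z,\lambda)\le C\min\big\{1,\ D\,(n^{-\gamma}+n^{-qs/d})\big\}.$$

(b) *Assume that $T$ contains a $k$-corner, and let $\ell(y,a)=|y-a|^q$ with $Y=[-1,1]$. There are a kernel and a distribution with uniform marginal that satisfy the assumptions of* (a) *with $\kappa=\kappa_0$, and for which*

$$\mathrm E\,\mathcal P(\mathbf z,\lambda)\ge c\min\big\{1,\ D\,(n^{-\gamma}+n^{-qs/d})\big\}.$$

**Proof.** Put $h^s=\lambda D^{1/q-1}$. Then $h\le1$ and $n=mh^d$.

(a) Consider the conditional excess risk

$$Q_x(a)=\int\ell(y,a)\,d\rho(y|x)-\inf_{b\in\mathbb R}\int\ell(y,b)\,d\rho(y|x)\ \ge0.$$

The infimum may be taken over rational $b$, so it is measurable in $x$ and its integral is $\mathcal E^*$. Therefore $S=\frac1m\sum_iQ_{x_i}(f_\lambda(x_i))$ satisfies $\mathrm ES=\mathcal E(f_\lambda)-\mathcal E^*\le D$.

If $q>1$, then $Q_x'$ is $(q-1)$-Hölder with constant $L_0$, so

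$$0\le Q_x(a+b)\le Q_x(a)+Q_x'(a)b+L_0|b|^q.$$

Choosing $b=\pm Q_x(a)^{1/q}$ gives $|Q_x'(a)|\le(1+L_0)Q_x(a)^{1-1/q}$. This also holds when $Q_x(a)=0$, since $a$ is then a minimizer. Hence

$$Q_x(a+b)-Q_x(a)\le C\big\{Q_x(a)^{1-1/q}|b|+|b|^q\big\}. \tag{5.5}$$

For $q=1$, (5.5) is immediate.

Fix $x_1,\dots,x_m$ and use the vector $\alpha$ of Lemma 2 as a competitor in (1.1). It does not depend on the outputs, so we may integrate over them. By (5.5),

$$\begin{aligned}\mathrm E[\mathcal P\mid x_1,\dots,x_m]&\le\lambda I+\frac1m\sum_i\big\{Q_{x_i}(f_\alpha(x_i))-Q_{x_i}(f_\lambda(x_i))\big\}\\&\le\lambda I+CS^{1-1/q}h^sI+C(h^sI)^q.\end{aligned}$$

Put $r=n^{-\gamma}+n^{-s/d}$. By (5.4) and $\|\mu_\lambda\|\le D/\lambda$ we have $(\mathrm EI^q)^{1/q}\le CrD/\lambda$. Also $h^sD/\lambda=D^{1/q}$. Hölder's inequality now yields

$$\mathrm E\,\mathcal P\le CDr+CD^{1-1/q}D^{1/q}r+CDr^q\le CD(r+r^q).$$

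Since $\gamma\le s/d$, the sum $r+r^q$ is at most $Cn^{-\gamma}$ for $n\ge1$, and at most $Cn^{-qs/d}$ for $n<1$. Together with $\mathcal P\le1$, this proves (a).

(b) Let $t_0\in T$ be a $k$-corner. We use Proposition 5 with $t=t_0$, $\xi=\xi_0$ and the uniform marginal. Let $H\le1$, $x\in X$ and $w=(x-t_0)/H$, and suppose $|w|\le1$. By (2.1),

$$\psi_{\xi_0}(w)\ge\sum_{i=1}^k|e_i\cdot w|+\tfrac12|w|^{s_2}. \tag{5.6}$$

So the kernel attains its maximum over $X$ only at $t_0$. The measure $\mu_\lambda$ has least norm among those representing the constant $f_\lambda$. It is therefore a multiple of the point mass at $t_0$, and all assumptions of (a) hold.

If $|w|\le1$ and $\psi_{\xi_0}(w)<\varepsilon$, then (5.6) gives $|e_i\cdot w|<\varepsilon$ for all $i$ and $|w|<(2\varepsilon)^{1/s_2}$. Such $w$ form a set of volume at most $C\varepsilon^{k+(d-k)/s_2}$, and also at most $C\varepsilon^{d/s_2}$. The first exponent equals $1/\gamma$ when $s\ge1$, and the second equals $1/\gamma$ when $s<1$. Hence there is a constant $c_1\in(0,1]$ such that

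$$\rho_X\{x:|w|\le1,\ \psi_{\xi_0}(w)<\varepsilon\}\le\frac{H^d\varepsilon^{1/\gamma}}{2c_1},\qquad\rho_X\{x:|w|<1\}\le\frac{H^d}{2c_1}. \tag{5.7}$$

Suppose $n\ge c_1$. Take $H=h$ and $\varepsilon=(c_1/n)^\gamma\le1$. The first set in (5.7) has probability at most $1/(2m)$, so it contains no sample point with probability at least $1/2$. Since $\mathcal P\ge0$ always, Proposition 5(a) gives $\mathrm E\mathcal P\ge D(c_1/n)^\gamma/64$. This suffices, because $n^{-qs/d}\le Cn^{-\gamma}$ for $n\ge c_1$.

Suppose $n<c_1$. Take $H=\min\{(c_1/m)^{1/d},(\lambda/D)^{1/s}\}$, which is at least $h$. The second set in (5.7) contains no sample point with probability at least $1/2$. Proposition 5(b) gives

$$\mathrm E\,\mathcal P\ge\tfrac7{16}\min\{1,\ D(c_1/n)^{qs/d}\}.$$

This suffices, because $n^{-\gamma}\le n^{-qs/d}$ for $n\le1$. ■

**Remark 2.** Under the usual assumption $\mathcal D(\lambda)\le\lambda^\beta$ with $0<\beta\le1$, we may take $n=m\lambda^{(1-\beta+\beta/q)d/s}$. For $n\ge1$, (1.2) and Theorem 10(a) give

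$$\mathrm E\,\mathcal E(f_{\mathbf z})-\mathcal E^*\le\mathrm E\,\mathcal S+(1+Cn^{-\gamma})\lambda^\beta.$$

In the setting of (b), the expected hypothesis error is $o(\lambda^\beta)$ uniformly over the class if and only if $n\to\infty$.

## 6. Saturation for a fixed kernel

The extremal kernels of Section 3 vary with the parameters. We now show that the order $m^{-2/(d+k)}$ is exact for individual problems, however smooth the kernel is.

In this section $\ell$ is the square loss, $Y=[-1,1]$, and $\|K\|_s\le\kappa$ with $s=2$. The kernel, $\rho$ and $\lambda$ are fixed, and constants may depend on them but not on $m$. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$.

Define the dual certificate

$$\eta(t)=2\int(y-f_\lambda(x))K(t,x)\,d\rho.$$

Expanding the square gives

$$J(\mu)-J(\mu_\lambda)=\|f_\mu-f_\lambda\|_\rho^2-\int\eta\,d(\mu-\mu_\lambda)+\lambda(\|\mu\|-\|\mu_\lambda\|). \tag{6.1}$$

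Perturbing $\mu_\lambda$ by small point masses shows that $|\eta|\le\lambda$ on $X$. Perturbing it by small multiples of itself shows that $\int\eta\,d\mu_\lambda=\lambda\|\mu_\lambda\|$. With $\zeta=\lambda-|\eta|\ge0$ we obtain

$$J(\mu)-J(\mu_\lambda)\ge\|f_\mu-f_\lambda\|_\rho^2+\int\zeta\,d|\mu|. \tag{6.2}$$

The hypothesis error can be negative, because $f_{\mathbf z}$ adapts to the sample. To control this effect, let $\mathcal G=\{f_\mu:\|\mu\|\le2/\lambda\}$, put $F_g(x,y)=g(x)^2-2g(x)(y-f_\lambda(x))$, and define

$$U=\sup_{g\in\mathcal G}\Big\{\int F_g\,d(\rho-\rho_m)-\tfrac12\|g\|_\rho^2\Big\},$$

where $\rho_m$ is the empirical measure of $\mathbf z$.

The next proof uses the offset symmetrization of [15] and a projection argument as in [16]. It also uses the following contraction inequality [17]. If the $\sigma_i$ are independent random signs, the functions $\phi_i$ are $L_1$-Lipschitz, and $\Gamma$ is any function of $g$, then

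$$\mathrm E\sup_g\Big\{\sum_i\sigma_i\phi_i(g(x_i))+\Gamma(g)\Big\}\le\mathrm E\sup_g\Big\{L_1\sum_i\sigma_ig(x_i)+\Gamma(g)\Big\}.$$

**Lemma 11.** *For $m\ge2$, $\ \mathrm EU\le Cm^{-(d+4)/(2d+4)}\sqrt{\log m}$.*

**Proof.** Write $\langle a,b\rangle_m=\frac1m\sum_ia_ib_i$, and identify a function with its vector of values at the sample points. With $\Psi_g=F_g-g^2/4$, the expression inside the supremum equals

$$\int\Psi_g\,d(\rho-\rho_m)-\tfrac14\|g\|_\rho^2-\tfrac14\|g\|_m^2.$$

By Jensen's inequality we may replace $\rho$ by the empirical measure of an independent second sample. The sum of the two squared norms is then unchanged when corresponding points of the two samples are exchanged. Random exchanges give

$$\mathrm EU\le2\,\mathrm E\sup_g\big\{\langle\sigma,\Psi_g\rangle_m-\tfrac14\|g\|_m^2\big\}\le2\,\mathrm E\sup_g\big\{L_1\langle\sigma,g\rangle_m-\tfrac14\|g\|_m^2\big\}.$$

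The second step is contraction. It applies with a constant $L_1$ because $\mathcal G$ and $y-f_\lambda(x)$ are uniformly bounded.

Fix the sample and $0<\delta\le1$, and cover $X$ by at most $C\delta^{-d}$ balls of radius $\delta$. Expand $K(\cdot,x_i)$ to first order at their centers. This gives a subspace of $\mathbb R^m$ of dimension at most $C\delta^{-d}$ that is within $\|\cdot\|_m$-distance $C\delta^2$ of every vector $K_t=(K(t,x_i))_{i=1}^m$, $t\in X$. Let $P$ be the orthogonal projection onto it. For $g\in\mathcal G$,

$$L_1\langle\sigma,g\rangle_m-\tfrac14\|g\|_m^2\le L_1^2\|P\sigma\|_m^2+\frac{2L_1}\lambda\sup_{t\in X}|\langle\sigma,K_t-PK_t\rangle_m|.$$

We have $\mathrm E\|P\sigma\|_m^2\le C\delta^{-d}/m$. Each variable $\langle\sigma,K_t-PK_t\rangle_m$ is sub-Gaussian with variance proxy at most $C\delta^4/m$, and is $C$-Lipschitz in $t$. The maximal inequality over a $1/m$-net of $X$, which has at most $Cm^d$ points, gives

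$$\mathrm EU\le C\big\{\delta^{-d}/m+\delta^2\sqrt{\log m/m}+1/m\big\}.$$

Take $\delta=m^{-1/(2d+4)}$. ■

**Theorem 12.** *Let $d+k\ge3$, and let $\rho_X$ have a density bounded above and below by positive constants. Assume that $\mu_\lambda$ is the unique minimizer of $J$ and is concentrated on a set satisfying the $k$-wedge condition. Assume also that it has an atom at a $k$-corner $t_0$ where*

$$\zeta(x)\ge c\Big(\sum_{i=1}^k|e_i\cdot(x-t_0)|+|x-t_0|^2\Big)\qquad\text{for }x\in X\text{ near }t_0. \tag{6.3}$$

*Then $\mathrm E\,\mathcal P(\mathbf z,\lambda)\asymp m^{-2/(d+k)}$ as $m\to\infty$.*

**Proof.** The upper bound is Theorem 10(a) with $s=q=2$ and $D=1$.

For the lower bound, let $\mu_{\mathbf z}$ put mass $\alpha_{\mathbf z,i}$ at $x_i$. Then $\|\mu_{\mathbf z}\|\le\|\alpha_{\mathbf z}\|_1\le1/\lambda$, so $g=f_{\mathbf z}-f_\lambda\in\mathcal G$. The definition of $U$ and (6.2) give

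$$\mathcal P\ge J(\mu_{\mathbf z})-J(\mu_\lambda)-\tfrac12\|g\|_\rho^2-U\ge\tfrac12\big(J(\mu_{\mathbf z})-J(\mu_\lambda)\big)-U. \tag{6.4}$$

Let $V$ be a relatively open neighborhood of $t_0$ in $X$ on which (6.3) holds, and put $\beta=|\mu_\lambda(\{t_0\})|>0$. The set $\{\mu:\|\mu\|\le1/\lambda,\ |\mu|(V)\le\beta/2\}$ is weak* compact and does not contain $\mu_\lambda$. By lower semicontinuity and uniqueness, $J-J(\mu_\lambda)\ge c_2$ on this set, for some $c_2>0$. If $\mu_{\mathbf z}$ lies outside it, then $|\mu_{\mathbf z}|(V)>\beta/2$ and we use (6.2). In either case

$$J(\mu_{\mathbf z})-J(\mu_\lambda)\ge\min\Big\{c_2,\ \frac\beta2\min_{x_i\in V}\zeta(x_i)\Big\},$$

where a minimum over the empty set is $+\infty$.

By (6.3), the set $\{x\in V:\zeta(x)<\varepsilon\}$ has probability at most $C\varepsilon^{(d+k)/2}$. Take $\varepsilon$ to be a small multiple of $m^{-2/(d+k)}$. Then this set contains no sample point with probability at least $1/2$, and (6.4) gives

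$$\mathrm E\,\mathcal P\ge c\,m^{-2/(d+k)}-\mathrm EU.$$

Finally, $\frac{d+4}{2d+4}>\frac23\ge\frac2{d+k}$ for $d\le3$, and $\frac{d+4}{2d+4}>\frac12\ge\frac2{d+k}$ for $d\ge4$. So $\mathrm EU=o(m^{-2/(d+k)})$ by Lemma 11. ■

For $k=0$, (6.3) is the usual quadratic nondegeneracy of the certificate [8,9]. We show that the assumptions of Theorem 12 can be met for every sufficiently rich kernel.

Let $B$ be a closed ball containing $X$ in its interior. Call $K$ *$C^2$-universal* if it extends to $B\times X$ in such a way that $x\mapsto K(\cdot,x)$ is continuous into $C^2(B)$ and its range has dense span.

Gaussian kernels have this property. Indeed, for an interior point $x_0$ of $X$, the closed span contains all derivatives $\partial_x^\nu K(\cdot,x_0)$. It therefore contains every product of $K(\cdot,x_0)$ with a polynomial, and these products are dense in $C^2(B)$.

**Proposition 13.** *Let $K$ be $C^2$-universal and $d+k\ge3$. Let $t_0$ be a $k$-corner such that $\{t_0\}$ satisfies the $k$-wedge condition. For every sufficiently small $\lambda$ there is a distribution with uniform marginal for which $\mathrm E\,\mathcal P(\mathbf z,\lambda)\asymp m^{-2/(d+k)}$ as $m\to\infty$.*

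**Proof.** A smooth cutoff shows that $\|K\|_s$ is finite for $s=2$. By the cone condition, the uniform measure $\rho_X$ has support $X$. So the functions

$$\eta_u=\int K(\cdot,x)u(x)\,d\rho_X(x),\qquad u\in C(X),$$

form a dense subspace of $C^2(B)$. Put

$$\bar\eta(x)=1-c_3\big\{\xi_0\cdot(x-t_0)+|x-t_0|^2\big\},$$

with $c_3>0$ so small that $\bar\eta\ge1/2$ on $X$.

Evaluation of the value and gradient at $t_0$ maps the dense subspace onto $\mathbb R^{d+1}$. Hence $\bar\eta$ can be approximated in $C^2(B)$ by functions $\eta_u$ with the same value and gradient at $t_0$. Choose one with $|\eta_u(x)-\bar\eta(x)|\le\min\{\frac12,\frac{c_3}4|x-t_0|^2\}$ on $B$. Then $\eta_u(t_0)=1$, and (2.1) gives

$$0\le\eta_u(x)\le1-\frac{c_3}4\Big(\sum_{i=1}^k|e_i\cdot(x-t_0)|+|x-t_0|^2\Big),\qquad x\in X. \tag{6.5}$$

Let the output be $y=\beta K(t_0,x)+\lambda u(x)/2$. For small $\beta>0$ and small $\lambda$ we have $|y|\le1$. Let $\mu_0$ be the point mass $\beta$ at $t_0$. Expanding the square as in (6.1),

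$$J(\mu)-J(\mu_0)=\|f_\mu-f_{\mu_0}\|_\rho^2+\lambda\Big(\|\mu\|-\int\eta_u\,d\mu\Big).$$

By (6.5), the second term is nonnegative and vanishes only for nonnegative point masses at $t_0$. Since $\eta_u(t_0)=1$, the function $K(t_0,\cdot)$ is nonzero in $L^2(\rho_X)$. So $\mu_0$ is the unique minimizer of $J$. Its certificate is $\lambda\eta_u$, and (6.5) gives (6.3). Theorem 12 now applies. ■

## 7. Conclusions and discussions

We have replaced the estimate (1.3) by upper and lower bounds that agree up to constants. For a Lipschitz loss and a given sample, the hypothesis error is governed by the exposure at the scale $\lambda^{1/s}$, once the sample is dense at that scale. For a random sample it is governed by $n$, which is the order of the number of sample points in a ball of radius $h$. Smoothness beyond $s=2$ enlarges $h$, and so weakens the dependence on $\lambda$. It does not improve the exponent $\gamma=2/(d+k)$, which is set by the shape of the input space.

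Some limits should be stated. The bound (1.3) holds on any compact metric space, while our results use Euclidean structure and the cone condition. The joint sharpness in $(m,\lambda,D)$ is a statement about the class of all kernels of smoothness $s$, and a particular kernel may have a better dependence on $\lambda$. Theorem 12 does not cover $d+k\le2$, where the order $m^{-2/(d+k)}$ is at most $1/m$ and our bound on $U$ is not small enough; Theorem 10 has no such restriction. Finally, we have not estimated the sample error in (1.2), and we make no claim about minimax learning rates.

## References

[1] Q. Wu, D.X. Zhou, Learning with sample dependent hypothesis spaces, Comput. Math. Appl. 56 (2008) 2896–2907.

[2] Q.W. Xiao, D.X. Zhou, Learning by nonsymmetric kernels with data dependent spaces and ℓ¹-regularizer, Taiwanese J. Math. 14 (2010) 1821–1836.

[3] L. Shi, Y.L. Feng, D.X. Zhou, Concentration estimates for learning with ℓ¹-regularizer and data dependent hypothesis spaces, Appl. Comput. Harmon. Anal. 31 (2011) 286–302.

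[4] H.Y. Wang, Q.W. Xiao, D.X. Zhou, An approximation theory approach to learning with ℓ¹ regularization, J. Approx. Theory 167 (2013) 240–258.

[5] H. Wendland, Scattered Data Approximation, Cambridge University Press, 2005.

[6] L. Shi, X. Huang, Y. Feng, J.A.K. Suykens, Sparse kernel regression with coefficient-based $\ell_q$-regularization, J. Machine Learning Res. 20 (161) (2019) 1–44.

[7] G. Song, H. Zhang, Reproducing kernel Banach spaces with the ℓ¹ norm II: Error analysis for regularized least square regression, Neural Comput. 23 (2011) 2713–2729.

[8] V. Duval, G. Peyré, Exact support recovery for sparse spikes deconvolution, Found. Comput. Math. 15 (2015) 1315–1355.

[9] A. Flinth, F. de Gournay, P. Weiss, On the linear convergence rates of exchange and continuous methods for total variation minimization, Math. Program. 190 (2021) 221–257.

[10] A. Flinth, F. de Gournay, P. Weiss, Grid is good: Adaptive refinement algorithms for off-the-grid total variation minimization, arXiv:2301.07555, 2023.

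[11] G. Pagès, B. Wilbertz, Intrinsic stationarity for vector quantization: Foundation of dual quantization, SIAM J. Numer. Anal. 50 (2012) 747–780.

[12] D. Krieg, M. Sonnleitner, Random points are optimal for the approximation of Sobolev functions, IMA J. Numer. Anal. 44 (2024) 1346–1371.

[13] I. Bárány, D.G. Larman, Convex bodies, economic cap coverings, random polytopes, Mathematika 35 (1988) 274–291.

[14] A. Rodríguez-Casal, Set estimation under convexity type assumptions, Ann. Inst. H. Poincaré Probab. Statist. 43 (2007) 763–774.

[15] T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: Localization through offset Rademacher complexity, in: Proc. 28th Conference on Learning Theory, 2015.

[16] A.S. Dalalyan, M. Hebiri, J. Lederer, On the prediction performance of the Lasso, Bernoulli 23 (2017) 552–581.

[17] R. Meir, T. Zhang, Generalization error bounds for Bayesian mixture algorithms, J. Machine Learning Res. 4 (2003) 839–860.
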